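\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{Why Does Low-Rank Attention Keep the Top Features?\\ A Proof by Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models of different sizes react differently to noise in a prompt. Shi, Wei, Xu and Liang (2024) explain this through a theorem on in-context linear regression: the best linear attention layer of rank $r$ keeps the top $r$ eigendirections of the token covariance. We give a simpler proof. After Gram--Schmidt is applied to the rows of the rescaled attention matrix, the loss is a sum of scalar quadratics, and one chain of inequalities gives the optimum. No singular values, low-rank approximation theorem or earlier lemma is used. The equality case identifies all minimizers, including for repeated and zero eigenvalues. We also give a short derivation of their two evaluation formulas for regression, and show that their companion optimality statement for sparse parity does not hold as stated.
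\end{abstract}

\section{Introduction}

In-context learning (ICL) is the ability of a language model to solve a task from a few labeled examples in its prompt. Experiments show that this ability changes with scale: corrupting the labels in the prompt affects large models more than small ones \citep{wei}.

\citet{shi} account for this in a linear attention model whose size is the rank of its key--query matrix. Their theorem \emph{Optimal rank-$r$ solution for regression} says that the best model of rank $r$ is a truncation of the best unconstrained model. We regard it as their main theorem, since their conclusions about noise in regression all rest on it.

The difficulty is that a low-rank matrix can mix the features, and the set of such matrices is not convex. The original proof imports a Frobenius-norm formula for the excess loss from \citet{zfb}, asserts that the minimizer is diagonal in the eigenbasis, and compares diagonal matrices by an exchange argument. Diagonality, which is the hard step, is not proved there. The standard way to fill the gap is the theorem of \citet{ey}, but this moves the work into the proof of that theorem. So we ask:
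\begin{center}
\textit{Can the optimal low-rank attention be read directly from the loss?}
\end{center}
It can, because a triangular form is enough. Gram--Schmidt provides one for every matrix, optimal or not. It splits the model into at most $r$ components, of which the $k$-th has no access to the first $k-1$ features of the context. That component therefore gains at most what feature $k$ is worth.

\medskip\noindent\textbf{Our contributions:}
\begin{itemize}
\item We prove the main theorem from Gram--Schmidt and the scalar inequality $Tb^2-2ab\ge -a^2/T$, and we determine all minimizers (Theorem~\ref{thm:opt}).
\item We obtain both evaluation formulas of \citet{shi} for regression from one coordinatewise bias--variance computation (Theorem~\ref{thm:eval}).
\item We show that their optimality theorem for parity fails as stated, since four heads already reach zero hinge loss in every dimension (Proposition~\ref{prop:parity}).
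\end{itemize}

\section{Related Work}

\textbf{In-context learning with low rank.}
The loss $\tilde\ell$ below and its unconstrained minimizer are due to \citet{zfb}. The rank-$r$ solution and the evaluation formulas are due to \citet{shi}. \citet[Lemma~3]{lro} compute the optimal rank-$r$ risk with general task covariance and label noise, among symmetric weight matrices. \citet{zsls} find the truncated solutions as fixed points of gradient flow, and \citet{rr} give an analogous solution in a long-context limit. Our proof covers all weight matrices, symmetric or not, at every context length.

\medskip\noindent\textbf{Low-rank approximation.}
We know three kinds of proof of the Eckart--Young theorem. One applies Weyl's inequalities to the singular values of the residual; see \citet{shiozaki} for a short account. Another shows that a minimizer exists and analyzes the critical points \citep{xyw}. The third projects onto the row space of the approximant and then optimizes over subspaces, by the maximum principle of \citet{fan} or by induction on the dimension \citep[Chapter~3]{bhk}.

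That induction is the closest relative of our argument. It picks a basis vector orthogonal to the leading singular vectors, an idea that goes back to the Courant--Fischer principle and its extension by \citet{wielandt}. Adapting a basis to the order of the spectrum is thus classical. Our simplification is to get such a basis from Gram--Schmidt on the rows and substitute it directly into the loss, which removes both the projection step and the optimization over subspaces.

\section{Preliminary}

\textbf{Notations.}
We write $[d]=\{1,\dots,d\}$ and $\|x\|_A^2=x^\top Ax$. The $i$-th coordinate of a vector $z_k$ is $z_{k,i}$.

\medskip\noindent\textbf{In-context learning.}
A prompt consists of examples $(x_1,y_1),\dots,(x_N,y_N)\in\R^d\times\R$ and a query $x_q\in\R^d$ whose label is to be predicted.

\medskip\noindent\textbf{Linear self-attention networks.}
The theorem concerns a single head with key--query block $U\in\R^{d\times d}$ and value weight $u\in\R$, all other blocks being zero. Its prediction is
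\[
\hat y_q=u\,\beta^\top Ux_q,\qquad \beta=\frac1N\sum_{j=1}^N y_jx_j .
\]

\section{Linear Regression}

\textbf{Data and task.}
The inputs and the query are independent $\cN(0,\Lambda)$ vectors. Labels are $y=\langle w,x\rangle$ for an independent $w\sim\cN(0,I)$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Lambda$, and let $D=\diag(\lambda_1,\dots,\lambda_d)$. A \emph{sorted eigenbasis} is an orthogonal matrix $Q$ with $\Lambda=QDQ^\top$; fix any one. We assume $\Lambda\ne0$, since otherwise the formula of \citet{shi} is undefined.

\medskip\noindent\textbf{Model and loss.}
The objective is
\[
\tilde\ell(U,u)=\tr\Big[\tfrac12u^2\,\Gamma\Lambda U\Lambda U^\top-u\,\Lambda^2U^\top\Big],
\qquad \Gamma=\frac{(N+1)\Lambda+\tr(\Lambda)I}{N}.
\]
Up to an additive constant, this is half the mean squared error. The proof does not need this fact, but Appendix~\ref{app:aux} checks it for completeness. Put
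\[
T_i=\frac{(N+1)\lambda_i+\tr D}{N}>0,\qquad
g_i=\frac{\lambda_i^2}{T_i}=\lambda_i\cdot\frac{N\lambda_i}{(N+1)\lambda_i+\tr D}.
\]
The $T_i$ are the eigenvalues of $\Gamma$. Both factors of $g_i$ are nonnegative and strictly increasing in $\lambda_i$, with $\tr D$ held fixed. Hence $g_1\ge\dots\ge g_d\ge0$, and $g_i=g_k$ only if $\lambda_i=\lambda_k$.

\medskip\noindent\textbf{Model scale.}
Fix $0\le r\le d$. A pair $(U,u)$ is \emph{feasible} if $\rank U\le r$.

\subsection{Low Rank Optimal Solution}

\begin{theorem}[Optimal rank-$r$ solution; \citealp{shi}]\label{thm:opt}
Let $V^*=\diag(v_1^*,\dots,v_d^*)$, where $v_i^*=1/T_i=\frac{N}{(N+1)\lambda_i+\tr D}$ for $i\le r$ and $v_i^*=0$ for $i>r$.
\begin{enumerate}
\item[(a)] The minimum of $\tilde\ell$ over feasible pairs is $-\frac12\sum_{k\le r}g_k$. It is attained at $U=cQV^*Q^\top$, $u=1/c$, for every $c\ne0$.
\item[(b)] A feasible pair is a minimizer if and only if, for some sorted eigenbasis $\bar Q$,
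\begin{equation}\label{eq:all}
\Lambda^{1/2}\big(uU-\bar QV^*\bar Q^\top\big)\Lambda^{1/2}=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(U,u)$ be feasible, and let $h_1,\dots,h_d$ be the rows of $H=u\,Q^\top\Lambda^{1/2}U\Lambda^{1/2}Q$. Since $\Gamma$ commutes with $\Lambda^{1/2}$, taking the trace in the basis $Q$ gives
\begin{equation}\label{eq:rows}
2\tilde\ell(U,u)=\sum_{i=1}^d\big(T_i\|h_i\|^2-2\lambda_ih_{i,i}\big).
\end{equation}
Apply Gram--Schmidt to $h_1,\dots,h_d$ in order, skipping any row in the span of the earlier ones. This yields orthonormal vectors $z_1,\dots,z_n$, where $n=\rank H\le r$. The first $i$ rows produce at most $i$ of them, so
\[
h_i=\sum_{k\le\min(i,n)}b_{ik}z_k
\]
for some scalars $b_{ik}$. Substituting into \eqref{eq:rows},
\begin{equation}\label{eq:chain}
2\tilde\ell(U,u)
=\sum_{k=1}^n\sum_{i=k}^d\big(T_ib_{ik}^2-2\lambda_iz_{k,i}b_{ik}\big)
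\;\ge\;-\sum_{k=1}^n\sum_{i=k}^d g_iz_{k,i}^2
\;\ge\;-\sum_{k=1}^n g_k
\;\ge\;-\sum_{k=1}^r g_k .
\end{equation}
The first inequality is $(T_ib_{ik}-\lambda_iz_{k,i})^2\ge0$. The second uses $\|z_k\|=1$ and $g_i\le g_k$ for $i\ge k$. The third uses $n\le r$. The pair in (a) is feasible and has $H=DV^*$, for which \eqref{eq:rows} equals $-\sum_{k\le r}g_k$.

\smallskip
(b) The loss depends only on $u\Lambda^{1/2}U\Lambda^{1/2}$, so \eqref{eq:all} is sufficient by (a) applied to $\bar Q$. Conversely, at a minimizer all three inequalities in \eqref{eq:chain} are equalities. For $k\le n$ we have $g_k>0$, because $n\le\rank\Lambda$. The second equality therefore says that $z_k$ is supported on the indices $i\ge k$ with $\lambda_i=\lambda_k$. The first then says that $b_{ik}=(\lambda_k/T_k)z_{k,i}$. Thus
\[
Dz_k=\lambda_kz_k\quad(k\le n),\qquad H=\sum_{k\le n}\frac{\lambda_k}{T_k}z_kz_k^\top .
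\]
The third equality says that $\lambda_k=0$ for $n<k\le r$. Extend $Qz_1,\dots,Qz_n$ to a sorted eigenbasis $\bar Q$. Then $QHQ^\top=\bar QDV^*\bar Q^\top$, which is \eqref{eq:all}.
\end{proof}

\noindent\textbf{When is the solution unique?}
If $\Lambda$ is invertible and $r\ge1$, then \eqref{eq:all} reads $uU=\bar QV^*\bar Q^\top\ne0$. So the minimizers are exactly the pairs $(c\bar QV^*\bar Q^\top,1/c)$, which is the form stated by \citet{shi}. If moreover $r=d$ or $\lambda_r>\lambda_{r+1}$, then $v_i^*$ is constant on each eigenspace, and one can take $\bar Q=Q$.

The two allowances in (b) are necessary. For $\Lambda=I_2$ and $r=1$, the pair $(zz^\top/T_1,1)$ is optimal for every unit vector $z$, so a minimizer need not be diagonal in a basis fixed in advance. For $\Lambda=\diag(1,0)$ and $r=1$, the entry $U_{12}$ of the solution in (a) can be changed freely.

\subsection{Behavior Difference}

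At evaluation the task vector $w$ is fixed. The prompt has $M$ examples with labels $y_j=\langle w,x_j\rangle+\epsilon_j$, where the $\epsilon_j$ are independent $\cN(0,\sigma^2)$ noises, and now $\beta=\frac1M\sum_{j\le M}y_jx_j$. Let $\cL_r=\E(\hat y_q-\langle w,x_q\rangle)^2$ be the error of the model in Theorem~\ref{thm:opt}(a). The following formulas are proved in Appendix~\ref{app:eval}.

\begin{theorem}[Behavior difference; \citealp{shi}]\label{thm:eval}
Write $w=Q(s+\xi)$, with $s$ supported on the first $r$ coordinates and $\xi$ on the others. Then
\[
\cL_r=\frac1M\|s\|^2_{(V^*)^2D^3}+\frac{\|s+\xi\|_D^2+\sigma^2}{M}\tr\big((V^*)^2D^2\big)+\|\xi\|_D^2+\sum_{i\le r}s_i^2\lambda_i(\lambda_iv_i^*-1)^2 .
\]
If $\xi=0$ and $r\le r'\le d$, then
\[
\cL_{r'}-\cL_r=\frac{\|s\|_D^2+\sigma^2}{M}\sum_{i=r+1}^{r'}\Big(\frac{N\lambda_i}{(N+1)\lambda_i+\tr D}\Big)^2 .
\]
\end{theorem}

\noindent\textbf{Implications.}
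The model estimates one coefficient for each feature it keeps. A kept feature that the task does not use adds variance and removes no bias, and the added variance grows with $\sigma^2$. This is the mechanism that \citet{shi} propose for the sensitivity of larger models.

\section{Sparse Parity Classification}

\citet{shi} state a second optimality result, \emph{Optimal solution for parity}. We give a counterexample to it.

\medskip\noindent\textbf{Data and task.}
Let $K=2^{\nu_1}$ and $d=2^{\nu_2}$ with $1\le\nu_1<\nu_2$. A task is an ordered pair $(i,j)$ of distinct indices in $[d]$. Let $S_1$ be the set of tasks with $i,j\le K$, and $S_2$ the set of remaining tasks. The task is uniform on $S_2$ with probability $p$, and uniform on $S_1$ otherwise. An example is $x=G\phi$ with label $y=\phi_i\phi_j$, where $G$ is orthogonal and $\phi\in\{\pm1\}^d$. For a fixed $0<\gamma<\frac14$, the pair $(\phi_i,\phi_j)$ equals $(1,1)$ with probability $\frac14+\gamma$, equals $(-1,-1)$ with probability $\frac14-\gamma$, and takes each other value with probability $\frac14$. The other coordinates are independent uniform signs.

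\medskip\noindent\textbf{Model.}
A network with $m$ heads outputs $F=\sum_{l\le m}a_l\ReLU(\beta^\top W^{(l)}x_q)$, where $|a_l|\le1$. In the limit $N\to\infty$, the objective is the hinge loss $\E\max(0,1-y_qF)$ plus weight decay $\mu\sum_l\|W^{(l)}\|_F^2$, with $\mu\to0^+$. We specify a head by $a_l$ and $V^{(l)}=G^\top W^{(l)}G$.

For $m=2(\nu_1+1)$ and small $p>0$, the network $F_1$ claimed to be optimal is as follows. For each $b\in[\nu_1]$ it has two heads $\pm B_b/(4\gamma)$ with output weight $-1$. Here $B_b$ is diagonal, and its $i$-th entry is $+1$ or $-1$ according as the $b$-th lowest binary digit of $i-1$ is $1$ or $0$. The last two heads are $\pm\nu_1I/(4\gamma)$, with output weight $+1$.

\begin{proposition}[Four heads suffice]\label{prop:parity}
Some network with four heads has zero hinge loss, whereas $F_1$ has hinge loss at least $p/(2|S_2|)$. Hence, for every $p>0$ and all sufficiently small $\mu\ge0$, the network $F_1$ is not optimal among networks with $2(\nu_1+1)$ heads. Nor is it a limit of optimal networks as $\mu\to0^+$.
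\end{proposition}

The proof is in Appendix~\ref{app:parity}. The original argument counts sign patterns of the diagonal entries, but a head can also tell features apart by the magnitudes of those entries.

\section{More Discussions about Simplicity}

\textbf{Compared with the original proof.}
The imported excess-loss formula, the diagonality claim and the exchange argument are all replaced by \eqref{eq:chain}. We never solve the unconstrained problem, and we do not assume that a minimizer exists.

\medskip\noindent\textbf{Compared with a proof through Eckart--Young.}
The most elementary complete version we know has four stages. It rewrites the loss as a distance to a target matrix, and replaces the approximant by a projection $P$ of the target. It then shows that $0\le P_{ii}\le1$ and $\sum_iP_{ii}\le r$, and finally maximizes $\sum_ig_iP_{ii}$ under these constraints. The last two stages are needed to stop all $r$ directions from claiming the best feature. In \eqref{eq:chain} the summation range $i\ge k$ already does this, so each component is bounded on its own.

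\section{Conclusion}

The optimal low-rank attention can be read directly from the loss. After Gram--Schmidt, the $k$-th component of any model gains at most what the $k$-th feature is worth, and the truncated solution attains all these bounds at once.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:opt} concerns global minimizers in the parameters $(U,u)$, and not training dynamics. Proposition~\ref{prop:parity} refutes the optimality of the smaller parity network. It does not address the noise decomposition that \citet{shi} give for their two explicit networks.

\section{Deferred Proof for Linear Regression}

\subsection{Proof of Theorem~\ref{thm:eval}}\label{app:eval}

\begin{proof}
Work in the basis $Q$, so that $\Lambda=D$, $uU=V^*$ and $w=s+\xi$. Let $\kappa=\|w\|_D^2+\sigma^2$. By Lemma~\ref{lem:gauss} below, $\beta_i$ has mean $\lambda_iw_i$ and variance $(\lambda_i^2w_i^2+\kappa\lambda_i)/M$. The query is independent of $\beta$, and its coordinates are centered and uncorrelated. Therefore
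\[
\cL_r=\sum_{i=1}^d\lambda_i\,\E(v_i^*\beta_i-w_i)^2
=\sum_{i=1}^d\Big[\lambda_iw_i^2(\lambda_iv_i^*-1)^2+\frac{(v_i^*)^2(\lambda_i^3w_i^2+\kappa\lambda_i^2)}{M}\Big].
\]
The terms with $i>r$ sum to $\|\xi\|_D^2$. The terms with $i\le r$ have $w_i=s_i$ and give the rest of the first formula.

Now let $\xi=0$. Passing from rank $r$ to rank $r'$ changes only the terms with $r<i\le r'$. Each has $w_i=0$, so it rises from $0$ to $\kappa(\lambda_i/T_i)^2/M$. This is the second formula.
\end{proof}

\subsection{Auxiliary Lemma}\label{app:aux}

The following is a standard case of Isserlis' formula.

\begin{lemma}\label{lem:gauss}
Let $x\sim\cN(0,\Lambda)$ and $y=\langle w,x\rangle+\epsilon$, where $w$ is fixed and $\epsilon\sim\cN(0,\sigma^2)$ is independent of $x$. Put $\kappa=\|w\|_\Lambda^2+\sigma^2$ and $a=\Lambda w$. Then $\E[yx]=a$ and $\Cov(yx)=\kappa\Lambda+aa^\top$.
\end{lemma}

\begin{proof}
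The mean is immediate, and $\kappa=\E y^2$. If $\kappa=0$, then $y=0$ almost surely and both sides vanish. Otherwise write $x=ay/\kappa+\eta$. The centered vector $\eta$ is jointly Gaussian with $y$ and uncorrelated with it, hence independent of it, and has covariance $\Lambda-aa^\top/\kappa$. Since $\E y^4=3\kappa^2$, we get $\E[y^2xx^\top]=3aa^\top+\kappa\Lambda-aa^\top$. Subtracting $aa^\top$ gives the covariance.
\end{proof}

The lemma also recovers the loss formula of \citet{zfb}. Take $\sigma=0$ and $N$ examples, and average over $w\sim\cN(0,I)$. This gives $\E[\beta w^\top]=\Lambda$ and $\E[\beta\beta^\top]=\Lambda^2+(\tr(\Lambda)\Lambda+\Lambda^2)/N=\Gamma\Lambda$. Hence
\[
\tfrac12\E(\hat y_q-\langle w,x_q\rangle)^2=\tfrac12\E\|uU^\top\beta-w\|_\Lambda^2=\tilde\ell(U,u)+\tfrac12\tr\Lambda .
\]

\section{Deferred Proof for Parity Classification}\label{app:parity}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
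On task $(i,j)$, the vector $\beta$ converges to $\E[yx]=2\gamma G(e_i+e_j)$, where $e_i,e_j$ are standard basis vectors. So on the query $G\phi$, a head with diagonal matrix $V$ has pre-activation
\begin{equation}\label{eq:pre}
2\gamma(V_{ii}\phi_i+V_{jj}\phi_j).
\end{equation}
Take two heads $\pm dI/(2\gamma)$ with output weight $+1$, and two heads $\pm\diag(1,2,\dots,d)/(2\gamma)$ with output weight $-1$. Since $\ReLU(t)+\ReLU(-t)=|t|$, the output is
\[
F=d\,|\phi_i+\phi_j|-|i\phi_i+j\phi_j| .
\]
If $y_q=1$, then $F=2d-i-j\ge1$. If $y_q=-1$, then $F=-|i-j|\le-1$. The hinge loss is therefore zero.

Next consider $F_1$ on the task $(1,K+1)\in S_2$. The integers $0$ and $K=2^{\nu_1}$ share their lowest $\nu_1$ binary digits, so every head of $F_1$ has $V_{11}=V_{K+1,K+1}$. With probability $\frac12$ the query has $\phi_1=-\phi_{K+1}$. Then \eqref{eq:pre} vanishes for every head, and the loss is $1$. So $F_1$ has hinge loss at least $p/(2|S_2|)$.

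Finally, pad the four-head network with zero heads to reach $2(\nu_1+1)\ge4$ heads, and let $R$ be the sum of the squared Frobenius norms of its matrices. Its objective is $\mu R$, so every optimal network has hinge loss at most $\mu R$. This excludes $F_1$ once $\mu R<p/(2|S_2|)$. The hinge loss is continuous in the parameters, so any limit of optimal networks as $\mu\to0^+$ has zero hinge loss and also differs from $F_1$.
\end{proof}

\end{document}
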